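\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\reg}{\mathrm{reg}}

\title{A Pareto spectrum of size $p$ can shrink to $O(\log^2p)$\\
under every small generic perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

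\maketitle

\begin{abstract}
A real number $\lambda$ is a Pareto eigenvalue of a real square matrix $A$ when the system
$$
0\leq x\perp Ax-\lambda x\geq0
$$
has a nonzero solution. We ask how many Pareto eigenvalues remain when $A$ is replaced by the most favourable generic matrix arbitrarily close to it. Generic means here that the real eigenvalues of the principal submatrices are simple and pairwise distinct. We construct matrices with $p$ Pareto eigenvalues such that every nearby generic matrix has only $O(\log^2p)$. The degeneracy of these matrices, measured by a corank that we call the defect, is three. We then prove that $\log^2p$ is the exact order of the worst case under any fixed bound $d\geq3$ on the defect. For defect one there is no loss, and for arbitrary matrices at least $(1-o(1))\log_2p$ values can be retained. Finally, in infinitely many orders, a loss is unavoidable for some matrix whose number of Pareto eigenvalues is at least $1-\varepsilon$ times the maximum.
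\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Pareto eigenpair of $A\in\R^{n\times n}$ consists of a real number $\lambda$ and a nonzero vector $x$ satisfying
$$
x\geq0,
\qquad
w:=Ax-\lambda x\geq0,
\qquad
\langle x,w\rangle=0.
$$
We call $w$ the slack. The numbers $\lambda$ that occur form the Pareto spectrum $\Pi(A)$, which is nonempty. Each of them is an eigenvalue of the principal submatrix $A_J$ with $J=\supp x$ \cite{Seeger1999}. Hence the Pareto capacity $c_n$, the largest value of $|\Pi(A)|$ in order $n$, is at most $n2^{n-1}$. It is at least $3(2^{n-1}-1)$ \cite{SeegerVicente2011}, and one knows that $c_3=9$ \cite{BaillonSeeger2021,AdlyThree} and $c_4=23$ \cite{AdlyFour}.

Following Baillon and Seeger \cite{BaillonSeeger2020}, we call an eigenpair regular if $\lambda$ is an algebraically simple eigenvalue of $A_J$ and the slack is positive outside $J$. The values of the regular eigenpairs form the set $\Pi^\reg(A)$, whose largest size in order $n$ is $c_n^\reg$. A matrix is principally simple, in the terminology of Kielstra \cite{Kielstra2023}, if the real eigenvalues of its principal submatrices are algebraically simple and none of them belongs to two different principal submatrices. Such matrices are dense, their Pareto eigenpairs are regular, and their Pareto spectra have odd size \cite[Sections~2 and~3]{AdlyFour}. For counting purposes, one would therefore like to replace any matrix by a principally simple neighbour.

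This has been done in order four. Kielstra obtained $c_4=c_4^\reg$ from an enumeration of sign patterns and perturbation arguments \cite[Corollary~6.1.7]{Kielstra2023}. Adly showed that any three Pareto eigenvalues can be made regular by one small perturbation \cite[Lemma~6.4]{AdlyFour}. Using the fixed point index, he deduced that a matrix of order four with at most six nonregular values is a limit of principally simple matrices having at least as many Pareto eigenvalues \cite[Lemma~6.5]{AdlyFour}. He left the reduction in higher orders open.

We study the quantity behind these results. The \emph{retention number} $\mu(A)$ is the largest integer $q$ such that every neighbourhood of $A$ contains a principally simple matrix with at least $q$ Pareto eigenvalues. It can exceed $|\Pi(A)|$; for instance, $\mu(0)=c_n^\reg$. Our question is how small it can be.

\begin{quote}
\emph{If $A$ has $p$ Pareto eigenvalues, how many is its best generic perturbation guaranteed to have?}
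\end{quote}

The answer $p$ would imply that $c_n=c_n^\reg$, and that $c_n$ is odd, for all $n$. We know of no earlier example with $\mu(A)<|\Pi(A)|$.

To state the answer, we attach to a Pareto eigenpair the sets
$$
J:=\supp x,
\qquad
Z:=\{i\notin J:w_i=0\},
\qquad
K:=J\cup Z.
$$
The \emph{defect} of the eigenpair is
$$
|K|-\rank(A-\lambda\Id)_{K,J},
$$
where the subscripts select rows and columns. When $Z$ is empty, it is the geometric multiplicity of $\lambda$ in $A_J$. The defect $d(A)$ of the matrix is the least $d$ such that every Pareto eigenvalue belongs to an eigenpair of defect at most $d$.

Defect three already allows almost the whole spectrum to disappear.

\begin{theorem}
\label{thm:collapse}
Let $m\geq1$ and $n\geq3(2^m+m+1)$. There is a matrix $A\in\R^{n\times n}$, all of whose Pareto eigenpairs have defect at most $3$, such that
$$
|\Pi(A)|=2^m+1,
\qquad
\mu(A)\leq189(m+1)^2+1.
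$$
In particular, matrices with $\mu(A)<|\Pi(A)|$ exist in every order $n\geq196\,659$.
\end{theorem}

The next theorem limits the possible loss. Its bounds do not involve the order of the matrix.

\begin{theorem}
\label{thm:retention}
Let $A$ be a real square matrix with $p$ Pareto eigenvalues.
\begin{enumerate}[label=\textup{(\roman*)}]
\item One has $p\leq\mu(A)2^{\mu(A)-1}$.
\item If $d(A)=1$, then $\mu(A)\geq p$.
\item If $d(A)\leq d$, then $\mu(A)\geq(\ln p)^2/(18d^5)$.
\end{enumerate}
\end{theorem}

The two theorems determine the order of the worst case for bounded defect.

\begin{corollary}
\label{cor:order}
For each fixed $d\geq3$, as $p\to\infty$,
$$
\min\{\mu(A):|\Pi(A)|\geq p,\ d(A)\leq d\}=\Theta(\log^2p),
$$
where $A$ ranges over real square matrices of all orders.
\end{corollary}

The spectra in Theorem~\ref{thm:collapse} are small compared with $c_n$. One might hope that a large spectrum can always be regularized without loss. No fixed proportion of $c_n$ below one is sufficient.

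\begin{theorem}
\label{thm:capacity}
For every $\varepsilon\in(0,1)$ there are infinitely many $n$ for which some $A\in\R^{n\times n}$ satisfies
$$
|\Pi(A)|\geq(1-\varepsilon)c_n
\qquad\text{and}\qquad
\mu(A)<|\Pi(A)|.
$$
\end{theorem}

The construction for Theorem~\ref{thm:collapse} has three steps. We start from a block of order $3(m+1)$ in which $2^m$ principal submatrices have a triple eigenvalue. We then add rows that confine the normalized Pareto eigenvectors of each value to a small triangle. Finally, we choose the new columns so that the survival of a value imposes one equation on the way its triple eigenvalue splits. All these splittings are determined by the $9(m+1)^2$ entries of the initial block, and a dimension count bounds the number of equations that can hold together.

For Theorem~\ref{thm:retention}(iii), we show that a fixed proportion of any family of eigenpairs with independent first-order conditions can be regularized. An entropy argument then finds such a family of size proportional to $\log^2p$.

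Section~\ref{sec:preliminaries} collects the basic facts. Section~\ref{sec:dimension} contains the dimension count, and Section~\ref{sec:construction} builds the matrices. The lower bounds are established in Section~\ref{sec:lower}. Section~\ref{sec:large} enlarges the spectra of the examples, and Section~\ref{sec:proofs} assembles the main results. One perturbation lemma is deferred to Appendix~\ref{app:defect}.

\section{Defects and retention numbers}
\label{sec:preliminaries}

We identify $\R^J$ with the space of vectors supported in $J$, and write $\one_J$ for the indicator vector of $J$. A Pareto eigenpair is normalized if $\one^\top x=1$. Its defect equals
\begin{equation}
\label{eq:defect}
|Z|+\dim\ker(A-\lambda\Id)_{K,J}.
\end{equation}
Thus an eigenpair of defect at most $d$ satisfies
$$
|Z|\leq d-1,
\qquad
\dim\ker(A_J-\lambda\Id)\leq d.
$$

We use the following known facts, valid in every order. Principally simple matrices are dense \cite[Proposition~2.6]{AdlyFour}. Each Pareto eigenvalue of such a matrix has exactly one normalized eigenpair, and this eigenpair is regular \cite[Section~2.2]{AdlyFour}. Regular eigenpairs with distinct values continue to nearby regular eigenpairs under every sufficiently small perturbation; see \cite[Proposition~3]{BaillonSeeger2020} and \cite[Proposition~2.7]{AdlyFour}.

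These facts allow us to estimate $\mu$ through several successive perturbations.

\begin{lemma}
\label{lem:mu}
For $A\in\R^{n\times n}$ and every $C$ sufficiently close to $A$,
$$
|\Pi^\reg(C)|\leq\mu(C)\leq\mu(A)\leq c_n^\reg.
$$
\end{lemma}

\begin{proof}
The outer inequalities follow from the facts just recalled. By the definition of $\mu$, there is an open neighbourhood of $A$ in which no principally simple matrix has more than $\mu(A)$ Pareto eigenvalues. The middle inequality holds in this neighbourhood.
\end{proof}

Upper bounds on $\mu$ will rely on the following localization.

\begin{lemma}
\label{lem:limit}
Let $C_\nu\to A$, and let $(\lambda_\nu,x_\nu)$ be a normalized Pareto eigenpair of $C_\nu$. Along a subsequence, these pairs converge to a normalized Pareto eigenpair $(\lambda,x)$ of $A$, whose sets $J,K$ satisfy
$$
J\subseteq\supp x_\nu\subseteq K.
$$
If $(\lambda,x)$ is regular, then $\lambda_\nu$ is eventually the unique eigenvalue of $(C_\nu)_J$ near $\lambda$.
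\end{lemma}

\begin{proof}
The numbers $\lambda_\nu=x_\nu^\top C_\nu x_\nu/x_\nu^\top x_\nu$ are bounded, and the Pareto conditions are closed. A coordinate of $x$ or of its slack that is positive stays positive for large $\nu$. This gives the two inclusions. In the regular case, $K=J$ and $\lambda$ is a simple eigenvalue of $A_J$.
\end{proof}

\section{A dimension bound for triple eigenvalues}
\label{sec:dimension}

\subsection{The initial block}

Fix $m\geq1$, and index the coordinates of $\R^{m+1}$ by $0,\ldots,m$. Put
$$
\psi:=(1,2,\ldots,2^m)^\top,
\qquad
B:=\one\psi^\top.
$$
Rank-one matrices whose Pareto eigenvalues are subset sums are a standard source of large spectra; see \cite{SeegerVicente2011} and the references there. For an integer $1\leq s<2^{m+1}$, let $b_s\in\{0,1\}^{m+1}$ be its vector of binary digits, so that $\psi^\top b_s=s$. Set
$$
k:=3(m+1),
\qquad
Q_0:=\Id_3\otimes B,
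\qquad
\Sigma:=\{2^m,\ldots,2^{m+1}-1\}.
$$
We write $z\in\R^k$ in three blocks $z^1,z^2,z^3$. For $v\in\R^3$, the blocks of $v\otimes b$ are $v_1b,v_2b,v_3b$. Let $J_s:=\supp(\one\otimes b_s)$.

A Pareto eigenvector $y$ of $B$ satisfies $\lambda y_j=\psi^\top y>0$ on its support. It is therefore a multiple of some $b_s$, and $\lambda=s$. Hence the Pareto eigenpairs of $Q_0$ are exactly
\begin{equation}
\label{eq:core}
(s,v\otimes b_s),
\qquad
1\leq s<2^{m+1},
\qquad
v\in\R_+^3\setminus\{0\}.
\end{equation}
The corresponding slack is $s\,v\otimes(\one-b_s)$.

\subsection{Limiting splittings}

Let $s\in\Sigma$. The matrix $(Q_0)_{J_s}$ has the semisimple eigenvalue $s$ with multiplicity three, and its other eigenvalues are zero. The left eigenspace for $s$ is spanned by the rows of the matrix $R_s^0$ formed by the columns in $J_s$ of $s^{-1}\Id_3\otimes\psi^\top$. Notice that
\begin{equation}
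\label{eq:R0}
R_s^0(v\otimes\one)_{J_s}=R_s^0(v\otimes b_s)_{J_s}=v
\qquad(v\in\R^3).
\end{equation}

Let $\mathcal B$ be a small open ball about $Q_0$ in $\R^{k\times k}$. For $Q\in\mathcal B$, let $P_s(Q)$ be the real spectral projector of $Q_{J_s}$ associated with its three eigenvalues in the disc $|\zeta-s|<1/3$. If $\mathcal B$ is small enough, then
$$
R_s(Q):=R_s^0P_s(Q)
$$
has rank three, and so it has the same row space as $P_s(Q)$. Consequently there is a unique $T_s(Q)\in\R^{3\times3}$ such that
\begin{equation}
\label{eq:T}
R_s(Q)Q_{J_s}=T_s(Q)R_s(Q).
\end{equation}
These maps are continuous, and $R_s(Q_0)=R_s^0$. They are also semialgebraic, by the Tarski--Seidenberg theorem. Indeed, $P_s(Q)$ is the unique idempotent commuting with $Q_{J_s}$ such that the eigenvalues of $Q_{J_s}$ on its range lie in the disc and those on its kernel do not.

If $T_s(Q)$ is a scalar matrix, then $Q_{J_s}$ has a multiple real eigenvalue. Thus every principally simple matrix in $\mathcal B$ lies in
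$$
\Omega:=\{Q\in\mathcal B:T_s(Q)\text{ is nonscalar for every }s\in\Sigma\}.
$$
For $Q\in\Omega$, let $\tau_s(Q)$ be the traceless part of $T_s(Q)$ divided by its Frobenius norm. Define
$$
\mathcal T:=\overline{\{(\tau_s(Q))_{s\in\Sigma}:Q\in\Omega\}}.
$$

We use three standard properties of semialgebraic dimension \cite[Chapter~4]{vandenDries1998}. A semialgebraic map does not increase it. A set and its closure have the same dimension. If a semialgebraic map has image of dimension at most $a$ and fibres of dimension at most $b$, then its domain has dimension at most $a+b$. By the first two properties, $\mathcal T$ is a compact semialgebraic set with
$$
\dim\mathcal T\leq k^2.
$$

Consider the open orthant
$$
\mathcal U:=\{u\in\R^3:u_1<0,\ u_2>0,\ u_3>0\}.
$$
We can now choose one equation for each $s$ in such a way that few of them hold simultaneously.

\begin{lemma}
\label{lem:position}
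There are vectors $u_s\in\mathcal U$ and invertible matrices $L_s\in\R^{3\times3}$, for $s\in\Sigma$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every vector in $\Gamma_s:=\{v\neq0:L_sv\geq0\}$ has three positive coordinates.
\item For each $\tau\in\mathcal T$, there are at most $k^2$ indices $s$ for which the equation
$$
\det(v,u_s,\tau_sv)=0
$$
has a solution $v\in\Gamma_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $S\subseteq\Sigma$ with $|S|=k^2+1$, let $X_S$ be the set of points
$$
\bigl(\tau,(v_s,u_s)_{s\in\Sigma}\bigr)\in\mathcal T\times(\R^6)^\Sigma
$$
such that $\det(v_s,u_s,\tau_sv_s)=0$ for all $s\in S$. Each $\tau_s$ is traceless and nonzero, hence nonscalar. Some nonzero vector is therefore not an eigenvector of $\tau_s$, and $\det(v,u,\tau_sv)$ is a nonzero polynomial in $(v,u)$. Different indices involve different variables. Thus the fibre of $X_S$ over $\tau$ has dimension at most $6|\Sigma|-|S|$, and
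$$
\dim X_S\leq k^2+6|\Sigma|-(k^2+1)<6|\Sigma|.
$$
The projections of the finitely many sets $X_S$ to $(\R^6)^\Sigma$ cannot cover a nonempty open set. Choose $(v_s,u_s)_{s\in\Sigma}$ outside all of them, with $v_s>0$ and $u_s\in\mathcal U$.

For each $s$, take a sequence of three-dimensional simplicial cones shrinking to the ray through $v_s$. Property (i) holds eventually. Suppose that (ii) fails infinitely often. Normalize the offending vectors to have the lengths of the $v_s$. Along a subsequence, they involve a fixed set $S$ of size $k^2+1$, they converge to the $v_s$, and the offending points of $\mathcal T$ converge. The limit places our chosen family in the projection of $X_S$, a contradiction.
\end{proof}

\section{Matrices with a collapsing spectrum}
\label{sec:construction}

\subsection{The bordered matrix}

Fix the data of Lemma~\ref{lem:position}, and let $\ell:=n-k\geq3\cdot2^m$. Among $\ell$ new indices, choose pairwise disjoint triples $F_s$, one for each $s\in\Sigma$.

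Define $g_s\in\R^{m+1}$ by
$$
g_s^\top y:=\sum_{j<m,\ (b_s)_j=0}y_j+\sum_{j<m,\ (b_s)_j=1}(y_m-y_j).
$$
For $t\in\Sigma$, the number $g_s^\top b_t$ is the Hamming distance between $b_s$ and $b_t$. For $1\leq t<2^m$ and $s=2^{m+1}-1$, it is a negative integer.

Choose $\gamma$ larger than $2^{m+1}$ times the modulus of every entry of every $L_s$. Let $G\in\R^{\ell\times k}$ have, in the rows indexed by $F_s$, the block
$$
G_s:=L_s\otimes\psi^\top+\gamma\,(\one\one^\top)\otimes g_s^\top,
$$
and let its remaining rows be $\one^\top$. For $v\in\R_+^3\setminus\{0\}$ and $1\leq t<2^{m+1}$,
$$
G_s(v\otimes b_t)=tL_sv+\gamma(\one^\top v)(g_s^\top b_t)\one.
$$
If $g_s^\top b_t\neq0$, the second term determines the signs. Therefore
\begin{equation}
\label{eq:window}
G(v\otimes b_t)\geq0
\quad\Longleftrightarrow\quad
t\in\Sigma\text{ and }v\in\Gamma_t.
\end{equation}
In that case, the entries indexed by $F_t$ form the vector $tL_tv$, and all the others are positive.

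Let $U\in\R^{k\times\ell}$ have its three columns indexed by $F_s$ equal to $u_s\otimes\one$, and its remaining columns equal to $(-1,1,1)^\top\otimes\one$. Then $U\xi=f(\xi)\otimes\one$ for a linear map $f:\R^\ell\to\R^3$, and
\begin{equation}
\label{eq:feedback}
f(\xi)\in\mathcal U
\qquad\text{for }\xi\in\R_+^\ell\setminus\{0\}.
\end{equation}
For $\delta\geq0$, put
$$
A(\delta):=
\begin{pmatrix}
Q_0&\delta U\\
G&-\one\one^\top
\end{pmatrix}.
$$

For small positive $\delta$, all Pareto eigenpairs of this matrix can be listed.

\begin{proposition}
\label{prop:spectrum}
For every sufficiently small $\delta>0$, the Pareto eigenpairs of $A(\delta)$ are the pairs
\begin{equation}
\label{eq:pairs}
\bigl(s,(v\otimes b_s,0)\bigr),
\qquad
s\in\Sigma,\quad v\in\Gamma_s,
\end{equation}
and, up to scaling, one regular eigenpair with a negative value. The pair \eqref{eq:pairs} has support $J_s$ and defect $3$, and its set $Z$ is a proper subset of $F_s$.
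\end{proposition}

\begin{proof}
The slack of $(\lambda,(z,\xi))$ consists of the three blocks
\begin{equation}
\label{eq:slack1}
\bigl(\psi^\top z^a+\delta f_a(\xi)\bigr)\one-\lambda z^a
\qquad(a=1,2,3)
\end{equation}
and the block
\begin{equation}
\label{eq:slack2}
Gz-(\one^\top\xi)\one-\lambda\xi.
\end{equation}
By \eqref{eq:core} and \eqref{eq:window}, the pairs \eqref{eq:pairs} are Pareto eigenpairs. Their sets $Z$ correspond to the zero coordinates of the nonzero vector $L_sv$. The kernel of $(Q_0)_{J_s}-s\Id$ has dimension three, and the rows in $Z$ impose $|Z|$ independent conditions on it because $L_s$ is invertible. Formula \eqref{eq:defect} gives defect $3$.

To find the other eigenpairs, consider first $\delta=0$. If $z\neq0$, then $(\lambda,z)$ has the form \eqref{eq:core}. Since $\lambda>0$, nonnegativity of \eqref{eq:slack2} gives $Gz\geq0$. Hence $\lambda=s\in\Sigma$ and $z=v\otimes b_s$ with $v\in\Gamma_s$. If $z=0$, nonnegativity of \eqref{eq:slack2} forces $\xi>0$. Complementarity then gives $\lambda=-\ell$.

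Now take normalized Pareto eigenpairs of $A(\delta)$ along a sequence $\delta\downarrow0$. By Lemma~\ref{lem:limit}, we may assume that they converge to an eigenpair of one of these two types.

For a limit of the first type, eventually $\lambda>0$ and $\supp z=J_s$. Complementarity in \eqref{eq:slack1} gives $z=v'\otimes b_s$, with $v'>0$ and
$$
(\lambda-s)v'=\delta f(\xi).
$$
The left side has no two entries of opposite signs. By \eqref{eq:feedback}, we get $\xi=0$ and $\lambda=s$. By \eqref{eq:window}, the pair is one of those in \eqref{eq:pairs}.

For a limit of the second type, eventually $\lambda<0$ and $\xi>0$. The blocks \eqref{eq:slack1} with $a=2,3$ are positive, so $z^2=z^3=0$. We cannot have $z^1=0$, because $f_1(\xi)<0$. Complementarity at a positive coordinate of $z^1$ gives $\psi^\top z^1+\delta f_1(\xi)<0$, and nonnegativity of the slack then forces $z^1>0$. The support is thus the set $J_*$ formed by the first block and the $\ell$ new indices, and the slack is positive outside $J_*$.

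The block triangular matrix $A(0)_{J_*}$ has $-\ell$ as a simple eigenvalue. For small $\delta$, there is therefore at most one normalized eigenpair outside \eqref{eq:pairs}, and it is regular. It does exist. Indeed, the continued eigenvector of $A(\delta)_{J_*}$ has $\xi>0$ and
$$
z^1=\frac{\delta f_1(\xi)}{\lambda-\psi^\top\one}\,\one>0,
$$
while its exterior slacks $\delta f_2(\xi)$ and $\delta f_3(\xi)$ are positive.
\end{proof}

\subsection{Counting the surviving values}

For $s\in\Sigma$ and $F\subseteq F_s$, the block triangular matrix $A(0)_{J_s\cup F}$ has the triple eigenvalue $s$, and its other eigenvalues are nonpositive. Fix $\delta>0$ so small that Proposition~\ref{prop:spectrum} applies and that each $A(\delta)_{J_s\cup F}$ has at most three eigenvalues, counted with multiplicity, in the closed disc $|\zeta-s|\leq1/3$. Put $A:=A(\delta)$.

Although all $n^2$ entries of $A$ may be perturbed, the number of surviving values is controlled by $k^2$.

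\begin{proposition}
\label{prop:survivors}
One has $\mu(A)\leq21k^2+1$.
\end{proposition}

\begin{proof}
Take principally simple matrices $C_\nu\to A$ with $|\Pi(C_\nu)|\geq\mu(A)$. Apply Lemma~\ref{lem:limit} and Proposition~\ref{prop:spectrum}. For large $\nu$, all Pareto eigenvalues of $C_\nu$, with at most one exception, lie within $1/3$ of some $s\in\Sigma$ and have a support $J_s\cup F$ with $F\subsetneq F_s$. For each $s$ there are seven such supports, and each gives at most three values near $s$.

Pass to a subsequence on which the set $S$ of indices $s$ that occur is constant. Then
$$
\mu(A)\leq21|S|+1,
$$
and it remains to show that $|S|\leq k^2$.

The leading $k\times k$ block $Q_\nu$ of $C_\nu$ is principally simple and tends to $Q_0$. Hence $Q_\nu\in\Omega$ for large $\nu$. Passing to a further subsequence, assume that $(\tau_s(Q_\nu))_{s\in\Sigma}$ converges to some $\tau\in\mathcal T$.

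Fix $s\in S$, and choose normalized Pareto eigenpairs of $C_\nu$ whose values $\lambda_\nu$ lie within $1/3$ of $s$. Let $z_\nu$ and $\xi_\nu$ be the parts of the eigenvector indexed by $J_s$ and $F_s$. The rows in $J_s$ read
$$
(Q_\nu)_{J_s}z_\nu+(C_\nu)_{J_s,F_s}\xi_\nu=\lambda_\nu z_\nu.
$$
Put $v_\nu:=R_s(Q_\nu)z_\nu$. Multiplying by $R_s(Q_\nu)$ and using \eqref{eq:T}, we obtain
$$
T_s(Q_\nu)v_\nu+R_s(Q_\nu)(C_\nu)_{J_s,F_s}\xi_\nu=\lambda_\nu v_\nu.
$$
By \eqref{eq:R0}, each of the three columns of $R_s(Q_\nu)(C_\nu)_{J_s,F_s}$ tends to $\delta u_s$. Since $\xi_\nu\geq0$, the middle term is a nonnegative multiple of a convex combination of these columns. It can thus be written as $\alpha_\nu\tilde u_\nu$, with $\alpha_\nu\geq0$ and $\tilde u_\nu\to u_s$. It follows that
$$
\det\bigl(v_\nu,\tilde u_\nu,T_s(Q_\nu)v_\nu\bigr)=0.
$$
This equation is unaffected by adding a scalar matrix to $T_s(Q_\nu)$ or by rescaling it. Hence it also holds with $\tau_s(Q_\nu)$ in place of $T_s(Q_\nu)$.

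Along a subsequence, the eigenpairs converge to a pair \eqref{eq:pairs}. By \eqref{eq:R0}, $v_\nu$ then converges to a vector $v\in\Gamma_s$, and
$$
\det(v,u_s,\tau_sv)=0.
$$
This conclusion holds for every $s\in S$ with the same $\tau$. Lemma~\ref{lem:position} gives $|S|\leq k^2$.
\end{proof}

\section{Lower bounds on the retention number}
\label{sec:lower}

We shall repeatedly use a compression that removes the dependence on the order. Let $M$ be a square matrix and let $V$ be a nonzero subspace of its domain. Choose a set $I$ of $\dim V$ coordinates such that $x\mapsto x_I$ is bijective on $V$. There is then a matrix $\widehat M$ of order $|I|$ such that
\begin{equation}
\label{eq:compression}
(Mx)_I=\widehat Mx_I
\qquad(x\in V).
\end{equation}

\subsection{Independent eigenvectors and defect one}

The first bound combines compression with the rank-one perturbations used for independent vectors in \cite[Appendix~A]{AdlyFour}.

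\begin{proposition}
\label{prop:rank}
Choose one Pareto eigenvector for each value in $\Pi(A)$, and let $r$ be the dimension of their span. Then $|\Pi(A)|\leq c_r$ and $\mu(A)\geq r$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:compression} to $A$ and this span. Each chosen pair $(\lambda,x)$ gives a Pareto eigenpair $(\lambda,x_I)$ of $\widehat A$. Hence $|\Pi(A)|\leq c_r$.

Take a basis $x_1,\ldots,x_r$ among the chosen vectors, with values $\lambda_s$ and supports $J_s$. Choose $\eta_s$ with $\eta_s^\top x_s=1$ and $\eta_s^\top x_t=0$ for $t\neq s$. Add to the matrix the term
$$
\varepsilon(x_s+\one_{J_s^{\mathrm c}})\eta_s^\top,
\qquad\varepsilon>0.
$$
This does not change the images of the other basis vectors. It makes $(\lambda_s+\varepsilon,x_s)$ a Pareto eigenpair with positive exterior slack. The map induced by the principal submatrix on $\R^{J_s}/\R x_s$ is unchanged, so $\lambda_s+\varepsilon$ is simple for all small $\varepsilon>0$.

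Do this for $s=1,\ldots,r$ in turn, with each $\varepsilon$ small enough to preserve distinctness of the values and the regularity already obtained. We get matrices arbitrarily close to $A$ with at least $r$ regular values. Lemma~\ref{lem:mu} gives $\mu(A)\geq r$.
\end{proof}

For defect one, what is lost in one direction is gained in the opposite direction. This is an elementary form of the compensation in \cite[Lemma~6.5]{AdlyFour}.

\begin{proposition}
\label{prop:one}
If $A$ has $q$ Pareto eigenpairs of defect one with distinct values, then $\mu(A)\geq q$.
\end{proposition}

\begin{proof}
Denote the pairs by $(\lambda_s,x_s)$. Each matrix $\lambda_s\Id-A_{J_s}$ has corank one, so its adjugate is nonzero. For a matrix $H$ outside finitely many hyperplanes, all the polynomials
$$
\chi_s(\lambda,t):=\det\bigl(\lambda\Id-(A+tH)_{J_s}\bigr)
$$
therefore satisfy $\partial_t\chi_s(\lambda_s,0)\neq0$. Near $(\lambda_s,0)$, the zero set of $\chi_s$ is the graph $t=\varphi_s(\lambda)$ of a nonconstant analytic function.

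For small $t>0$, the equations $\varphi_s(\lambda)=t$ and $\varphi_s(\lambda)=-t$ have together two real solutions near $\lambda_s$, one on each side of $\lambda_s$. Since $\varphi_s'$ does not vanish there, they are simple eigenvalues of the respective principal submatrices. As $t\to0$, their eigenvectors, suitably scaled, tend to $x_s$, because $x_s$ spans the limiting kernel. The exterior slack of $x_s$ is positive. We thus obtain regular Pareto eigenpairs, and
$$
|\Pi^\reg(A+tH)|+|\Pi^\reg(A-tH)|\geq2q.
$$
Lemma~\ref{lem:mu} completes the proof.
\end{proof}

\subsection{Products of left and right eigenvectors}

Call $(\lambda,x)$ a \emph{principal eigenpair} of a square matrix $M$ if $x\neq0$ and $(Mx)_i=\lambda x_i$ for every $i\in\supp x$. No sign condition is imposed. A support of size $j$ carries at most $j$ values.

The square of the logarithm comes from the next lemma. Its last step is the usual subadditivity argument for entropy; see \cite{AlonSpencer}.

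\begin{lemma}
\label{lem:entropy}
Let $M,M'$ be real square matrices, possibly of different orders, and let $(\lambda_s)_{s\in S}$ be distinct real numbers. Suppose that $(\lambda_s,x_s)$ and $(\lambda_s,y_s)$ are principal eigenpairs of $M$ and $M'$, respectively. Then
$$
|S|\leq e^{3\sqrt D},
\qquad
D:=\dim\spn\{y_sx_s^\top:s\in S\}.
$$
\end{lemma}

\begin{proof}
We use induction on $D$. If $D=0$, then $S$ is empty. Let $D\geq1$, and suppose that $|S|>e^{3\sqrt D}$. For $S'\subseteq S$, write $D(S')$ for the corresponding dimension.

Let $r$ and $r'$ be the dimensions spanned by the $x_s$ and by the $y_s$. Both are at most $D$. By symmetry, assume that $r'\leq r$, and put
$$
\kappa:=r/\sqrt D,
\qquad
\theta:=e^{-3\kappa/4}.
$$
If $D(S')\leq D-r/2$, the induction hypothesis gives
\begin{equation}
\label{eq:small}
|S'|\leq e^{3\sqrt{D-r/2}}\leq\theta e^{3\sqrt D}<\theta|S|.
\end{equation}

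Apply \eqref{eq:compression} to $M'$ and the span of the $y_s$, so that $|I|=r'$. The pairs $(\lambda_s,(y_s)_I)$ are principal eigenpairs of $\widehat{M'}$. Hence at most $r'$ indices $s$ share a given support of $(y_s)_I$.

For $i\in I$, let $S_i:=\{s:(y_s)_i\neq0\}$, and let $r_i$ be the dimension spanned by the $x_s$ with $s\in S_i$. We have
$$
D(S\setminus S_i)\leq D-r_i,
\qquad
D(S_i)\leq D-(r-r_i).
$$
For the first inequality, consider the linear map that extracts row $i$. On the span of all the $y_sx_s^\top$ it has rank $r_i$, and it annihilates those with $s\notin S_i$. For the second, choose $r-r_i$ vectors $x_s$ that are independent modulo the vectors indexed by $S_i$. The corresponding products $y_sx_s^\top$ are independent modulo the products indexed by $S_i$.

By \eqref{eq:small}, one of $S_i$ and $S\setminus S_i$ has fewer than $\theta|S|$ elements. Choose $s$ uniformly in $S$. Since
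$$
-a\ln a-(1-a)\ln(1-a)\leq2\sqrt a
\qquad(0\leq a\leq1),
$$
the indicator of $s\in S_i$ has entropy at most $2\sqrt\theta$. These $r'$ indicators determine the support of $(y_s)_I$, and so leave at most $r'$ possibilities for $s$. Therefore
$$
\ln|S|
\leq\ln r'+2r'\sqrt\theta
\leq\ln D+2\sqrt D\,\kappa e^{-3\kappa/8}
\leq\Bigl(\frac2e+\frac{16}{3e}\Bigr)\sqrt D
<3\sqrt D.
$$
This contradicts our assumption.
\end{proof}

\subsection{Bounded defect}

For a Pareto eigenpair $(\lambda_s,x_s)$ of $A$, with sets $J_s,Z_s,K_s$, define
$$
Y_s:=\{y\in\R^{K_s}:(A^\top y-\lambda_sy)_{J_s}=0\},
\qquad
N_s:=\{yx_s^\top:y\in Y_s\}.
$$
The dimension of both spaces is the defect. The matrices in $N_s$ express the first-order conditions on a perturbation that keeps the value, the support, and the slack on $Z_s$.

When these conditions are independent, a fixed proportion of the values can be retained.

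\begin{lemma}
\label{lem:direct}
Let $(\lambda_s,x_s)_{s\in S}$ be Pareto eigenpairs of $A$ with distinct values and defects at most $d$. If the sum of the spaces $N_s$ is direct, then
$$
|S|\leq2d^2\mu(A).
$$
\end{lemma}

We prove this lemma in Appendix~\ref{app:defect}. Together with Lemma~\ref{lem:entropy}, it bounds arbitrary families.

\begin{proposition}
\label{prop:bounded}
Let $d,q\geq1$ and $j\geq0$ be integers, and put $D:=2d^3q$. Let $A$ satisfy $\mu(A)\leq q$. Every family of Pareto eigenpairs of $A$ with distinct values, defects at most $d$, and $|Z_s|\leq j$ has at most
$$
(1+D)^je^{3\sqrt D}
$$
members.
\end{proposition}

\begin{proof}
We argue by induction on $j$, for all matrices at once. Assume that the family is nonempty. Choose a maximal subfamily for which the sum $N$ of the spaces $N_s$ is direct. Lemma~\ref{lem:direct} gives $\dim N\leq d\cdot2d^2q=D$. By maximality, every member of the whole family admits a vector
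$$
y_s\in Y_s\setminus\{0\}
\qquad\text{with}\qquad
y_sx_s^\top\in N.
$$
In particular, the $y_s$ span a space of dimension at most $D$. Apply \eqref{eq:compression} to $M=A^\top$ and this space, so that $|I|\leq D$.

If $Z_s\cap I=\varnothing$, the support of $(y_s)_I$ lies in $J_s$. Then $(\lambda_s,(y_s)_I)$ is a principal eigenpair of $\widehat M$. The matrices $(y_s)_Ix_s^\top$ span a space of dimension at most $D$. By Lemma~\ref{lem:entropy}, there are at most $e^{3\sqrt D}$ such members. This settles the case $j=0$.

Let $j\geq1$ and $i\in I$. The members with $i\in Z_s$ remain Pareto eigenpairs of
$$
A':=A+\varepsilon\one_{\{i\}}\one^\top,
\qquad\varepsilon>0.
$$
Their sets $Z_s$ lose the index $i$. Their defects do not increase, since deleting a row lowers the rank by at most one. For small $\varepsilon$, Lemma~\ref{lem:mu} gives $\mu(A')\leq q$. By induction, there are at most $(1+D)^{j-1}e^{3\sqrt D}$ such members. Summing over $i\in I$, we bound the whole family by
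$$
\bigl(1+D(1+D)^{j-1}\bigr)e^{3\sqrt D}\leq(1+D)^je^{3\sqrt D}.
$$
\end{proof}

\section{Extension to large spectra}
\label{sec:large}

A given matrix can be coupled to a large regular spectrum without repairing its loss. The coupling uses the same doubling by subset sums as the matrix $B$ of Section~\ref{sec:dimension}.

\begin{proposition}
\label{prop:extension}
Let $A_0$ have order $a$, and let $l\geq1$. There is a matrix $A$ of order $a+l$ such that
$$
|\Pi(A)|=|\Pi(A_0)|+2^ac_l^\reg,
\qquad
\mu(A)\leq\mu(A_0)+2^ac_l^\reg.
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:mu}, some principally simple matrix $A_1$ of order $l$ has exactly $c_l^\reg$ Pareto eigenvalues. For each of them, take a left eigenvector $\eta$ of the corresponding principal submatrix, extended by zero. Choose $g>0$ in $\R^l$ orthogonal to none of these vectors. Put $\phi:=(1,2,\ldots,2^{a-1})^\top$ and, for small $h>0$,
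$$
A:=
\begin{pmatrix}
A_0&\one\one^\top\\
g\phi^\top&A_1+h^{-1}\Id
\end{pmatrix}.
$$
The Pareto eigenvectors of the form $(x',0)$ are exactly those given by Pareto eigenvectors $x'$ of $A_0$. Their slacks in the last $l$ rows are positive.

Write any other eigenpair as $(h^{-1}+\theta,(hy,x))$, with $\one^\top x=1$. Its two slack blocks are
\begin{equation}
\label{eq:coupled}
\one-y+h(A_0-\theta\Id)y,
\qquad
(A_1-\theta\Id)x+h(\phi^\top y)g.
\end{equation}
The row of a largest coordinate of $x$ gives $\theta\geq-\|A_1\|_\infty$. The inequality $h^{-1}+\theta\leq\|A\|_\infty$ bounds $\theta$ above, uniformly in $h$. The row of a largest coordinate of $y$ then shows that $y$ stays bounded as $h\to0$.

At $h=0$, the complementarity system with slacks \eqref{eq:coupled} has $2^ac_l^\reg$ solutions: $y$ is any vector in $\{0,1\}^a$, and $(\theta,x)$ is any normalized Pareto eigenpair of $A_1$. At each of them, the exterior slacks are positive. The equations on the support, together with $\one^\top x=1$, have an invertible Jacobian because $\theta$ is simple. Compactness and the implicit function theorem give exactly $2^ac_l^\reg$ solutions for small $h>0$. The Jacobian remains invertible, which means that the corresponding principal eigenvalue of $A$ is simple. These eigenpairs of $A$ are therefore regular.

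Differentiating the equations on the support of $x$ and multiplying by $\eta^\top$ gives
$$
\theta'(0)=(\phi^\top y)\frac{\eta^\top g}{\eta^\top x}.
$$
The numbers $\phi^\top y$, for $y\in\{0,1\}^a$, are distinct. Hence the new values are pairwise distinct for small $h$, and they exceed all values in $\Pi(A_0)$. Fixing such an $h$ proves the equality.

Let $C$ be principally simple and sufficiently close to $A$. By Lemma~\ref{lem:limit}, at most $2^ac_l^\reg$ of its Pareto eigenvalues come from the new regular eigenpairs. The eigenvectors of all its other values vanish in the last $l$ coordinates. These values belong to the Pareto spectrum of the leading block of $C$, which is principally simple and close to $A_0$. There are at most $\mu(A_0)$ of them.
\end{proof}

\section{Proofs of the main theorems}
\label{sec:proofs}

It remains to collect the estimates.

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
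Take the matrix of Section~\ref{sec:construction}. Proposition~\ref{prop:spectrum} gives $|\Pi(A)|=2^m+1$ and the bound on the defects. Proposition~\ref{prop:survivors} gives
$$
\mu(A)\leq21\cdot9(m+1)^2+1.
$$
For $m=16$, every $n\geq196\,659$ is allowed, and
$$
\mu(A)\leq54\,622<65\,537=|\Pi(A)|.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:retention}]
Assertion (i) follows from Proposition~\ref{prop:rank} and $c_r\leq r2^{r-1}$. Assertion (ii) is Proposition~\ref{prop:one}. For (iii), choose an eigenpair of defect at most $d$ for every value. Apply Proposition~\ref{prop:bounded} with $q=\mu(A)$ and $j=d-1$. Since $\ln(1+D)\leq\sqrt D$,
$$
\ln p\leq(d+2)\sqrt D\leq3d\sqrt{2d^3\mu(A)}.
$$
Squaring gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The lower bound is Theorem~\ref{thm:retention}(iii). The upper bound is Theorem~\ref{thm:collapse} with $m=\lceil\log_2p\rceil$.
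\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
By Theorem~\ref{thm:collapse}, fix a matrix $A_0$, of order $a$, with $\mu(A_0)<|\Pi(A_0)|$. The numbers $\rho_l:=2^{-l}c_l^\reg$ satisfy $0<\rho_l\leq l/2$. They cannot grow exponentially along an arithmetic progression. Hence
$$
\rho_l\geq(1-\varepsilon)\rho_{l+a}
$$
for infinitely many $l$. Take such an $l$, and put $n:=l+a$.

If $c_n>c_n^\reg$, any matrix with $c_n$ Pareto eigenvalues has the required properties, by Lemma~\ref{lem:mu}. If $c_n=c_n^\reg$, the matrix of Proposition~\ref{prop:extension} satisfies $\mu(A)<|\Pi(A)|$ and
$$
|\Pi(A)|\geq2^ac_l^\reg=2^n\rho_l\geq(1-\varepsilon)c_n.
$$
\end{proof}

The construction also shows which part of the order-four argument does not extend.

\begin{remark}
In \cite[Lemma~6.4]{AdlyFour}, any three values are made regular at once. Let $m\geq11$, so that $2^m>k^2$. The proof of Proposition~\ref{prop:survivors} shows that a principally simple matrix close to $A$ has Pareto eigenvalues near at most $k^2$ points of $\Sigma$. By density and the stability of regular eigenpairs, no set of $k^2+1$ values in $\Sigma$ can be regularized simultaneously by arbitrarily small perturbations. This holds even if the eigenvectors and their supports are allowed to change.
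\end{remark}

\section{Conclusion and outlook}
\label{sec:conclusion}

The size of a Pareto spectrum cannot in general be recovered from nearby generic matrices. A matrix of defect three may have $p$ Pareto eigenvalues while each of its principally simple neighbours has $O(\log^2p)$, and this order is optimal under any fixed bound on the defect. A loss also occurs for matrices of nearly full capacity.

These results do not decide whether $c_n=c_n^\reg$ in every order. They show that a proof by small perturbations must use more than the fact that the spectrum has a fixed proportion, less than one, of the maximal size.

Three further questions remain. Without a bound on the defect, we have only placed the worst retention number between constant multiples of $\log p$ and $\log^2p$. For defect two, we do not know whether a loss is possible. Finally, the order $196\,659$ comes from crude estimates, and the least order in which $\mu(A)<|\Pi(A)|$ can occur is unknown.

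\appendix

\section{Simultaneous reduction of the defect}
\label{app:defect}

We extract a large subfamily and give all its members defect one along a single curve of matrices.

\begin{proof}[Proof of Lemma~\ref{lem:direct}]
Let $E_s$ and $Y_s^0$ be the right and left kernels of $A_{J_s}-\lambda_s\Id$, regarded as subspaces of $\R^{J_s}$. They have the same dimension $e_s\leq d$, and
$$
x_s\in E_s,
\qquad
Y_s^0\subseteq Y_s.
$$
Put
$$
W_s:=\spn\{yx^\top:y\in Y_s,\ x\in E_s\}.
$$
This space contains $N_s$ and has dimension at most $d^2$.

\smallskip
\noindent\emph{Choice of the subfamily.}
The space $W_s\cap\bigoplus_{t\neq s}N_t$ meets $N_s$ only at zero, so its dimension is at most $d^2-1$. We can therefore choose a set $\Lambda_s\subseteq S\setminus\{s\}$ of at most $d^2-1$ indices such that each nonzero element of this space has a nonzero component in some $N_t$ with $t\in\Lambda_s$.

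Join each $s$ to the elements of $\Lambda_s$. The resulting graph on $S$ has average degree $\bar d\leq2(d^2-1)$. By Tur\'an's theorem \cite{AlonSpencer}, it has an independent set $S'$ with
$$
|S'|\geq\frac{|S|}{\bar d+1}\geq\frac{|S|}{2d^2}.
$$
By the choice of the sets $\Lambda_s$,
\begin{equation}
\label{eq:separated}
W_s\cap\bigoplus_{t\in S'\setminus\{s\}}N_t=\{0\}
\qquad(s\in S').
\end{equation}

\smallskip
\noindent\emph{Choice of the direction.}
The number $y^\top Hx$ is the Frobenius inner product of $H$ with $yx^\top$. Since the sum of the $N_s$ is direct, the conditions
\begin{equation}
\label{eq:direction}
y^\top Hx_s=y^\top\one_{Z_s}
\qquad(s\in S',\ y\in Y_s)
\end{equation}
define a nonempty affine space $\mathcal H$ of matrices.

Fix $s\in S'$ and a complement $E_s'$ of $\R x_s$ in $E_s$. By \eqref{eq:separated}, the bilinear form $y^\top Hx$ can be prescribed arbitrarily on $Y_s^0\times E_s'$ while keeping $H\in\mathcal H$. Thus it has rank $e_s-1$ for all $H$ outside a proper algebraic subset of $\mathcal H$. Choose $H\in\mathcal H$ outside these finitely many subsets.

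\smallskip
\noindent\emph{Construction of the curve.}
For $C\in\R^{n\times n}$ and $z_s\in\R^{J_s}$, put
$$
\Phi\bigl(C,(z_s)_{s\in S'}\bigr):=\bigl((Cz_s-\lambda_sz_s)_{K_s}\bigr)_{s\in S'}.
$$
This map vanishes at $(A,(x_s))$, and its derivative there is onto. Indeed, let $(y_s)$ be orthogonal to the range of the derivative. Varying $z_s$ gives $y_s\in Y_s$, and varying $C$ gives $\sum_sy_sx_s^\top=0$. Directness forces every $y_s$ to vanish.

By \eqref{eq:direction}, the vector $(\one_{Z_s}-Hx_s)_{K_s}$ is orthogonal to $Y_s$. It therefore equals $(A-\lambda_s\Id)_{K_s,J_s}\dot z_s$ for some $\dot z_s$. The derivative of $\Phi$ sends $(H,(\dot z_s))$ to $(\one_{Z_s})_{s\in S'}$. The implicit function theorem now gives smooth curves
$$
C(\varepsilon)=A+\varepsilon H+O(\varepsilon^2),
\qquad
z_s(\varepsilon)=x_s+O(\varepsilon),
$$
such that
$$
\bigl(C(\varepsilon)z_s(\varepsilon)-\lambda_sz_s(\varepsilon)\bigr)_{K_s}=\varepsilon\one_{Z_s}
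\qquad(s\in S').
$$
For small $\varepsilon>0$, the vector $z_s(\varepsilon)$ is positive on $J_s$. Its slack vanishes on $J_s$, equals $\varepsilon$ on $Z_s$, and stays positive outside $K_s$. Hence $(\lambda_s,z_s(\varepsilon))$ is a Pareto eigenpair of $C(\varepsilon)$ with positive exterior slack.

In suitable bases of its domain and codomain, $A_{J_s}-\lambda_s\Id$ is block diagonal, with an identity block and a zero block of order $e_s$. In the same bases, the Schur complement of the first block of $C(\varepsilon)_{J_s}-\lambda_s\Id$ is
$$
\varepsilon H_s+O(\varepsilon^2),
$$
where $H_s$ represents the form $y^\top Hx$ on $Y_s^0\times E_s$. By the choice of $H$, the rank of $H_s$ is at least $e_s-1$. For small $\varepsilon>0$, the kernel of $C(\varepsilon)_{J_s}-\lambda_s\Id$ is therefore spanned by $z_s(\varepsilon)$.

Thus $C(\varepsilon)$ has $|S'|$ eigenpairs of defect one with distinct values. Lemma~\ref{lem:mu} and Proposition~\ref{prop:one} give
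$$
\mu(A)\geq\mu(C(\varepsilon))\geq|S'|\geq\frac{|S|}{2d^2}.
$$
\end{proof}

\begin{thebibliography}{9}

\bibitem{AdlyThree}
S.~Adly, \emph{Support profiles of full-capacity Pareto spectra of order three}, arXiv:2607.23320, 2026.

\bibitem{AdlyFour}
S.~Adly, \emph{The maximum number of Pareto eigenvalues of a real matrix of order four is 23}, arXiv:2607.29580, 2026.

\bibitem{AlonSpencer}
N.~Alon and J.~H.~Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{BaillonSeeger2020}
J.-B.~Baillon and A.~Seeger, \emph{New results on Pareto spectra}, Linear Algebra Appl. 588 (2020).

\bibitem{BaillonSeeger2021}
J.-B.~Baillon and A.~Seeger, \emph{On the maximal number of Pareto eigenvalues in a matrix of given order}, Linear Multilinear Algebra 69 (2021).

\bibitem{vandenDries1998}
L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

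\bibitem{Kielstra2023}
Kielstra, doctoral thesis, 2023. Cited as reported in \cite{AdlyFour}.

\bibitem{Seeger1999}
A.~Seeger, \emph{Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions}, Linear Algebra Appl. 292 (1999), 1--14.

\bibitem{SeegerVicente2011}
A.~Seeger and J.~Vicente-P\'erez, \emph{On cardinality of Pareto spectra}, Electron. J. Linear Algebra 22 (2011), 758--766.

\end{thebibliography}

\end{document}
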